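# Time–Memory Tradeoffs for Dimension Reduction in Monte Carlo Simulations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the memory needed to estimate, with a black-box simulator, the expectation of a bounded function of a time-varying Markov chain at step $d$. Randomized dimension reduction attains mean square error $\epsilon^2$ in $O(d+\epsilon^{-2})$ steps when the variance explained by the state $i$ steps before the end decays quickly with $i$, but it stores past states. For every decay profile we characterize, up to absolute constants, the worst-case number of simulator calls needed by an algorithm with room for $k$ states. Memory is counted in bits, and a state is assumed to have at least a constant times $k\log(d/\epsilon)$ bits. The lower bound covers adaptive and biased algorithms that choose the variables driving the chain. For geometric decay the optimal cost is $\Theta(d+\epsilon^{-2}\log^{(k-1)}d)$, where $\log^{(j)}$ is the $j$-fold logarithm. Thus $\log^*d-O(1)$ states are necessary and sufficient for the cost $O(d+\epsilon^{-2})$. We also find the tradeoff for all power laws, and show that an iterated logarithm persists for uniformly ergodic chains.

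## 1 Introduction

Many simulation studies concern the state of a system at a given time, such as the congestion of a network at the evening peak. If the system forgets its past, the last steps of a simulated path matter more than the first ones. It then pays to save intermediate states and simulate several continuations from each. When a state is a snapshot of a large network or of a physical field, however, only a few states fit in memory. This paper determines how much of the gain survives that constraint.

Let $X_0,\dots,X_d$ be a time-varying Markov chain, let $g$ be a real function of its state, and set
$$C(i)=\operatorname{Var}\big(E(g(X_d)\mid X_{d-i})\big).$$
The randomized dimension reduction algorithm of Kahalé (2020) keeps a path and repeatedly redraws a final segment of random length. If $C(i)=O((i+1)^{-\beta})$, it estimates $E(g(X_d))$ with variance $\epsilon^2$ in $O(d+W\epsilon^{-2})$ steps. Here $W$ equals $1$, $\ln^2d$ or $d^{1-\beta}$ according as $\beta>1$, $\beta=1$ or $\beta<1$. Standard Monte Carlo stores a single state and has $W=d$.

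We give matching upper and lower bounds between these two extremes. They are worst-case bounds for bounded $g$ and a black-box simulator whose states have at least a constant times $k\log(d/\epsilon)$ bits. With room for $k$ states, the optimal number of simulator calls is $\Theta(d+W\epsilon^{-2})$, with $W$ as in Table 1. The constants depend on $\kappa$ or $\beta$, but not on $k$.

**Table 1.** The optimal factor $W$.

| Bound on $C(i)$ | $W$ with $k$ states | $W$ for large $k$ | States needed for the latter, up to a constant factor in $W$ |
|---|---|---|---|
| $\kappa^i$, $0<\kappa<1$ | $\log^{(k-1)}d$ | $1$ | $\log^*d-O(1)$ |
| $(i+1)^{-\beta}$, $\beta>1$ | $d^{(\beta-1)/(\beta^k-1)}$ | $1$ | $\ln\ln d/\ln\beta-O(1)$ |
| $(i+1)^{-1}$ | $k^2d^{1/k}$ for $k\le\ln d$ | $\ln^2d$ | $\Theta(\ln d)$ |
| $(i+1)^{-\beta}$, $0<\beta<1$ | $d^{(1-\beta)/(1-\beta^k)}$ | $d^{1-\beta}$ | $\ln\ln d/\ln(1/\beta)-O(1)$ |

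For geometric decay, one, two and three states give $W=d$, $\ln d$ and $\ln\ln d$, and no fixed number of states gives a bounded $W$. Our results have three further features.

1. Memory is measured in bits. An algorithm may inspect, compress and combine states, restart the chain anywhere, and choose the driving variables. The lower bounds therefore cover common random numbers, Quasi-Monte Carlo points and recomputation from saved seeds.
2. For an arbitrary bound on the $C(i)$'s, a weighted average over a fixed simulation tree is optimal up to an absolute constant.
3. Stronger mixing does not remove the need for memory. If every step contracts total variation distance by a fixed factor, $\epsilon$ is small and $d\ge\ln(1/\epsilon)$, the optimal cost is $\Theta(\epsilon^{-2}\log^{(k)}(1/\epsilon))$.

The closest earlier lower bounds concern specific families of estimators and do not involve memory. Kahalé (2020, §5) treats deterministic redrawing schedules, Kahalé (2021) treats a class of multilevel estimators, and Webber, Aristoff and Simpson (2020) bound the asymptotic variance of weighted ensemble methods.

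Our upper bounds use known ingredients. Splitting at deterministic times appears in the deterministic algorithm of Kahalé (2020) and in Giles and Haji-Ali (2024). Running a splitting scheme depth-first, with one stored state per level, is standard (see L'Ecuyer, Demers and Tuffin 2007). Checkpointing in automatic differentiation (Griewank 1992) also trades time for stored states, but its aim is to reverse a given path.

The main contribution is the lower bound. It adapts the compression argument that Dwork, Naor and Wee (2005) and Alwen and Serbinenko (2015) use to extract a pebbling from a computation with a random oracle. It also uses the link between estimation on trees and electrical resistance (see Evans, Kenyon, Peres and Schulman 2000), and Le Cam's two-point method.

§2 defines the model and states the general tradeoff. §3 estimates the size of the optimal tree. §4 derives Table 1 and treats uniformly ergodic chains. §5 states the reduction behind the lower bounds. §6 compares our results with multilevel methods, and §7 concludes. The longer proofs are in the appendix.

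## 2 The general tradeoff

### 2.1 The model

Throughout, $d\ge3$, $b\ge1$ and $k\ge1$ are integers, $0<\epsilon\le1/20$, and
$$\ell=30\log_2(d/\epsilon).$$
A *chain* consists of measurable maps $g_i:\{0,1\}^b\times[0,1)\to\{0,1\}^b$, $0\le i<d$, and a function $g:\{0,1\}^b\to[-1,1]$. We set $X_0=0^b$ and $X_{i+1}=g_i(X_i,Y_i)$, where the $Y_i$'s are independent and uniform on $[0,1)$. The quantity to estimate is $\theta=E(g(X_d))$.

An algorithm accesses the chain through *queries*. A query of time $i<d$ has an input $x\in\{0,1\}^b$ and a driving variable $y\in[0,1)$, and returns $g_i(x,y)$. A query of time $d$ has an input $x$ and returns $g(x)$.

An *algorithm with $S$ bits* has a memory in $\{0,1\}^S$, initially zero, and a random seed that is independent of the chain. In each round it either makes a query or stops with an estimate. This choice is a measurable function of the round number, the seed and the memory. After a query, the new memory is a measurable function of the same data and of the answer. The round number and the seed, which may be infinite, are not charged to the memory.

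For a class $\mathcal C$ of chains, consider the algorithms with $S$ bits whose mean square error is at most $\epsilon^2$ on every chain of $\mathcal C$. Let $T(\mathcal C,S,\epsilon)$ be the infimum, over these algorithms, of the worst-case expected number of queries.

A *profile* is a sequence $1=\nu_0\ge\nu_1\ge\dots\ge\nu_d=0$. We denote by $\mathcal M(\nu)$ the class of chains such that $C(i)\le\nu_i$ for all $i$.

We say that *$S$ bits hold $k$ states* if
$$kb+\ell\le S\le(k+1)(b-\ell).\tag{2.1}$$
For instance, (2.1) holds when $b\ge2(k+1)\ell$ and $S=(k+1/2)b$. Our upper bounds use only the first inequality in (2.1), and our lower bounds only the second.

### 2.2 Simulation trees

A *simulation tree* $\mathcal T$ is a finite rooted tree whose leaves all have depth $d$. The *height* $h(v)$ of a vertex is $d$ minus its depth. The *size* $|\mathcal T|$ is the number of non-root vertices.

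To simulate the tree, place $X_0$ at the root and obtain the state at each other vertex by an independent transition from its parent. Given a probability vector $w$ on the leaves, the $w$-weighted average of $g$ over the leaves is an unbiased estimator of $\theta$.

Let $w(v)$ be the total weight of the leaves below or equal to $v$, and let $a_h=\nu_h-\nu_{h+1}$. Define the *energy*
$$\mathcal E(\mathcal T,w)=\sum_{v\ne\text{root}}a_{h(v)}w(v)^2=\sum_{\lambda,\lambda'}w(\lambda)w(\lambda')\,\nu_{h(\lambda\wedge\lambda')}.\tag{2.2}$$
The last sum is over ordered pairs of leaves, and $\lambda\wedge\lambda'$ is their lowest common ancestor. The values of $g$ at $\lambda$ and $\lambda'$ have covariance $C(h(\lambda\wedge\lambda'))$. On $\mathcal M(\nu)$, the variance of the estimator is therefore at most the energy.

A *strand* is a downward path that ends at a leaf. A tree has *order at most $k$* if its non-root vertices can be partitioned into strands so that every root-to-leaf path meets at most $k$ strands. This is a form of the register number of Ershov (1958), also called the Horton–Strahler number.

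For $\delta>0$, let $\tau_k(\delta)$ be the least size of a tree of order at most $k$ that admits weights with energy at most $\delta^2$. Gluing copies of a path, or of an optimal tree, at the root shows that
$$\tau_k(\delta)\le d\lceil\delta^{-2}\rceil,\qquad\tau_k(\delta/j)\le j^2\tau_k(\delta)\quad(j=1,2,\dots).\tag{2.3}$$

### 2.3 Optimality of simulation trees

Theorem 2.1 below shows that no algorithm improves on the best tree of order $k$ by more than a constant factor. We have not tried to optimize the constants.

**Theorem 2.1.** *For every profile $\nu$, if $S$ bits hold $k$ states, then*
$$10^{-5}\,\tau_k(\epsilon)\le T(\mathcal M(\nu),S,\epsilon)\le8\,\tau_k(\epsilon).$$

*Proof of the upper bound.* Take a tree and weights attaining $\tau_k(\epsilon/2)\le4\tau_k(\epsilon)$. Use $k$ registers of $b$ bits, and process the strands attached to the root one after another in register $1$.

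To process a strand in register $j$, visit its vertices from the top down, overwriting the register at each step. Before leaving a vertex, process in register $j+1$ each strand attached to that vertex. At the leaf, query $g$. This uses at most $k$ registers and $8\tau_k(\epsilon)$ queries. The sequence of operations is fixed, so the round number determines the next one.

Suppose there are $n$ leaves. Round each weighted value of $g$ toward zero to a multiple of $\epsilon/(2n)$, and add it to a running sum. The total rounding error is at most $\epsilon/2$, so the root mean square error is at most $\epsilon$. Since $n\le5d\epsilon^{-2}$, the sum needs fewer than $\ell/2$ bits. ∎

The lower bound is proved in Appendix D.

## 3 The size of the optimal tree

A *checkpoint sequence* is a sequence of integers $0=m_0\le m_1\le\dots\le m_k=d$. For such a sequence, set
$$u_l=\sqrt{m_l(\nu_{m_{l-1}}-\nu_{m_l})},\qquad1\le l\le k.$$
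Minimizing over checkpoint sequences, define
$$B_k=\min\max_lu_l^2,\qquad L_k=\min\Big(\sum_lu_l\Big)^2.$$

**Theorem 3.1.** *For every profile,*
$$\max\Big(d,\ \frac{B_k}{\epsilon^2},\ \frac{L_k}{2\ln(2k)\,\epsilon^2}\Big)\le\tau_k(\epsilon)\le d+\frac{2L_k}{\epsilon^2}.$$

The upper bound uses a tree that branches only at the heights $m_l$ and has equal weights. It can be run as $k$ nested loops.

The lower bounds must handle far more general trees. Even with two registers, one can start side paths from every vertex of a main path and weight them unequally. Lemma 3.1 below extracts a random checkpoint sequence from any weighted tree.

**Lemma 3.1.** *Let $\mathcal T$ have order at most $k$, and let $w$ be a probability vector on its leaves. There is a random checkpoint sequence such that $p(z)=E(\#\{l:u_l>z\})$ satisfies*
$$\int_0^\infty2z\,p(z)^2\,dz\le|\mathcal T|\,\mathcal E(\mathcal T,w).\tag{3.1}$$

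*Proof.* Fix a partition into strands as in the definition of order. A strand $s$ with $|s|$ vertices occupies the heights $0,\dots,|s|-1$. Draw a leaf with law $w$. List $0$ and then, in increasing order, the lengths of the strands met by the path to this leaf. The last length is $d$. Repeating it if necessary gives a checkpoint sequence.

Consider a leaf $\lambda$ whose path meets $s$, and let $H_\lambda$ be the height of the lowest vertex of $s$ on that path. Then $H_\lambda$ is the checkpoint that precedes $|s|$. Thus $s$ contributes the term
$$u(s,\lambda)=\sqrt{|s|(\nu_{H_\lambda}-\nu_{|s|})}.$$
Let $p_s(z)$ be the total weight of such leaves with $u(s,\lambda)>z$. Then $p=\sum_sp_s$.

Let $\mathcal E_s$ be the contribution of the vertices of $s$ to the first sum in (2.2). The vertex of $s$ at height $h$ has weight $w\{\lambda:H_\lambda\le h\}$. Hence
$$|s|\,\mathcal E_s=\sum_{\lambda,\lambda'}w(\lambda)w(\lambda')\min\big(u(s,\lambda),u(s,\lambda')\big)^2=\int_0^\infty2z\,p_s(z)^2\,dz,$$
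where the sum is over leaves whose paths meet $s$. The Minkowski and Cauchy–Schwarz inequalities now give
$$\Big(\int_0^\infty2z\,p(z)^2\,dz\Big)^{1/2}\le\sum_s\sqrt{|s|\,\mathcal E_s}\le\sqrt{|\mathcal T|\,\mathcal E(\mathcal T,w)}.\qquad∎$$

## 4 Applications to Markov chains

For $x\ge1$, set $\log^{(0)}x=x$ and $\log^{(j+1)}x=\max(1,\ln\log^{(j)}x)$. Let $\log^*x$ be the least $j$ such that $\log^{(j)}x=1$.

### 4.1 Geometric and polynomial decay

**Theorem 4.1.** *Suppose that $S$ bits hold $k$ states. Then $T(\mathcal M(\nu),S,\epsilon)=\Theta(d+W\epsilon^{-2})$ in each of the following cases, where $\nu_i$ is specified for $0\le i<d$.*

1. *If $\nu_i=\kappa^i$ with $0<\kappa<1$, then $W=\log^{(k-1)}d$.*
2. *If $\nu_i=(i+1)^{-\beta}$ with $\beta>0$ and $\beta\ne1$, then $W=d^{1/(1+\beta+\dots+\beta^{k-1})}$.*
3. *If $\nu_i=(i+1)^{-1}$, then $W=j^2d^{1/j}$, where $j=\min(k,\ln d)$.*

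*The implied constants depend only on $\kappa$ or $\beta$.*

The last column of Table 1 follows. In the first case, $W=O(1)$ if and only if $k\ge\log^*d-O(1)$. In the second, the exponent of $d$ exceeds its limit $\max(0,1-\beta)$ by $\Theta(e^{-k|\ln\beta|})$, and this excess must be $O(1/\ln d)$. In the third, $W/\ln^2d=e^t/t^2$ with $t=(\ln d)/j\ge1$, so $t$ must be bounded.

If $b>\ell$, every finite $S$ satisfies the second inequality in (2.1) for some $k$. Hence no amount of memory improves the order of the three rates of Kahalé (2020) on these classes.

### 4.2 Uniformly ergodic chains

The definition of $\mathcal M(\nu)$ says nothing about states that the chain does not visit. One may ask whether bounded memory suffices when the chain forgets every starting state.

For $0<\kappa<1$, let $\mathcal D(\kappa)$ be the class of chains such that, for all $i$, $x$ and $x'$, the laws of $g_i(x,Y_i)$ and $g_i(x',Y_i)$ are within total variation distance $\kappa$. Such a chain can be started anywhere $O(\ln(1/\epsilon))$ steps before the end. Theorem 4.2 below shows that this shortening of the horizon is the only gain.

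**Theorem 4.2.** *If $\epsilon\le\kappa/70$ and $S$ bits hold $k$ states, then*
$$T(\mathcal D(\kappa),S,\epsilon)=\Theta\big(\epsilon^{-2}\log^{(k-1)}\min(d,\ln(1/\epsilon))\big),$$
*with constants that depend only on $\kappa$.*

For large $d$, a single state forces a cost of $\ln(1/\epsilon)$ steps per effective sample. Each additional state replaces this cost by its logarithm.

## 5 From bits to trees

Both lower bounds hide a simple chain behind random names for its states. Proposition 5.1 below shows that an algorithm with little memory can explore the resulting chain only along a tree of small order.

A *hidden chain* with $d'\le d$ steps is a Markov chain $Z_0,\dots,Z_{d'}$ with finite state spaces $\mathcal Z_i$ and rational transition matrices $P_i$. We require that $\mathcal Z_0=\{0\}$, that $0\in\mathcal Z_i$ for $i<d'$, that $\mathcal Z_{d'}=\{-1,1\}$, and that $|\mathcal Z_i|\le(d/\epsilon)^{10}$.

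A *separated pair* consists of two hidden chains, indexed by $+$ and $-$, that differ only in $P_0$ and satisfy
$$E_+(Z_{d'})\ge4\epsilon,\qquad E_-(Z_{d'})\le-4\epsilon.$$

**Encodings.** Write $[j]=\{1,\dots,j\}$, and set $N=\lceil32d\epsilon^{-2}\rceil$ and $M=16N^2$. Let $Q$ be a common denominator of the transition probabilities of the pair, and let $\Gamma=[Q]\times[M]$. Divide $[0,1)$ into equal intervals indexed by $\Gamma$, and identify a driving variable with the index of its interval.

For either hidden chain, choose maps $\phi_i$ such that $\phi_i(z,u)$ has law $P_i(z,\cdot)$ when $u$ is uniform on $[Q]$. Let
$$V=\bigcup_{i=1}^{d'}\{i\}\times\mathcal Z_i\times[M].$$
The *node* $(i,z,r)\in V$ has time $i$ and value $z$. For each $i<d'$, add a *source* node $o_i$ with time $i$ and value $0$.

An *encoding* is specified by an injection $\operatorname{lab}:V\to\{0,1\}^b$ and by a permutation $\pi_v$ of $\Gamma$ for each node $v$ of time less than $d'$. At time $i$, a string $x$ *represents* $v$ if $v\in V$ has time $i$ and label $x$. If $i<d'$ and there is no such $v$, then $x$ represents $o_i$. When $x$ represents a node $v$ of value $z$ at time $i<d'$, set
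$$g_i(x,y)=\operatorname{lab}(i+1,\phi_i(z,u),r),\qquad\text{where }(u,r)=\pi_v(y).$$
Let $g(x)$ be the value of the node that $x$ represents at time $d'$, or $1$ if there is none. This defines a chain with $d'$ steps.

For uniform $y$, the next value has law $P_i(z,\cdot)$, and $r$ is uniform and independent of it. Every encoding therefore has the same mean and the same $C(i)$'s as its hidden chain. If the rows of each $P_i$ are within total variation distance $\kappa$ of one another, every encoding satisfies the condition defining $\mathcal D(\kappa)$.

**Readers.** The *branching copy* of a hidden chain assigns a value $Z_\omega$ to every word $\omega$ over $\Gamma$ of length at most $d'$. The empty word has value $0$. Given the values of all words of length at most $i$, the values $Z_{\omega y}$ with $|\omega|=i$ and $y\in\Gamma$ are independent, with laws $P_i(Z_\omega,\cdot)$. The *height* of $\omega$ is $d'-|\omega|$.

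A *reader* is a randomized procedure, with unlimited memory, that adaptively selects distinct words of length $d'$, observes their values, and outputs a sign.

A *cover* of a set $\mathcal A$ of such words is a simulation tree of depth $d'$ together with a map from its vertices to words. The map sends the root to the empty word, sends each child to a one-letter extension of its parent's word, and sends the leaves bijectively onto $\mathcal A$. Distinct internal vertices may have the same word; this accounts for recomputation.

A *$(k,n)$-reader* is a reader such that, whatever it observes, the set of words it reads is empty or has a cover of order at most $k$ and size at most $n$.

**Proposition 5.1.** *Let $0\le S\le(k+1)(b-\ell)$ and $T\le2d\epsilon^{-2}$. Suppose that an algorithm with $S$ bits has mean square error at most $\epsilon^2$, and makes at most $T$ queries on average, on every encoding of either member of a separated pair. Then there is a $(k,\lfloor16T\rfloor)$-reader that, on the branching copy of either member, outputs the sign of that member with probability at least $13/16$.*

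Theorem 2.1 is obtained by applying the proposition to a discretized Gaussian random walk. Theorem 4.2 uses a walk with bounded, geometrically growing steps.

## 6 Comparison with multilevel algorithms

Let $X_d^{(i)}$ be the final state obtained by restarting the chain from $X_0$ at time $d-i$, with the same driving variables. Suppose that
$$E\big((g(X_d)-g(X_d^{(i)}))^2\big)=O((i+1)^{-\beta}),\qquad\beta>1.\tag{6.1}$$
Kahalé (2021, §5) shows that a multilevel estimator in the style of Giles (2008) then has cost $O(d+\epsilon^{-2})$. Each of its samples runs two paths side by side, so two stored states suffice.

The volatility and queueing examples of Kahalé (2020) are analysed through coupling bounds of this type. Our lower bounds do not assert that those particular models need more memory.

The left-hand side of (6.1) is an upper bound on $C(i)$ (Kahalé 2020, §4). With unlimited memory, the weaker condition $C(i)=O((i+1)^{-\beta})$ gives the same order of cost as (6.1). Theorem 4.1 separates the two conditions. With two states, the weaker one gives only $\Theta(d+d^{1/(1+\beta)}\epsilon^{-2})$ in the worst case. Dimension reduction thus dispenses with a coupling, and the price is a number of stored states that grows with $d$.

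## 7 Conclusion

We have found the worst-case tradeoff between simulator calls and memory for estimating a bounded function of a Markov chain at a fixed time, when states are long enough for (2.1) to hold. Fixed simulation trees are optimal up to an absolute constant for every profile. For geometric and polynomial profiles, $k$ nested loops are optimal up to a constant that does not depend on $k$.

Two questions remain open. The first is the size of the gap between nested loops and general trees for irregular profiles, which Theorem 3.1 bounds by $O(\ln(2k))$. The second is the tradeoff for states that are too short for (2.1) to hold.

## Appendix A. Proof of Theorem 3.1

Let $U=\sqrt{L_k}$, which is positive since $\nu_0>\nu_d$.

**Upper bound.** Take a sequence attaining $L_k$ and delete repetitions, so that $0=m_0<\dots<m_J=d$ with $J\le k$. Set $r_l=Uu_l/(m_l\epsilon^2)$. Let $n_l$ be the least power of $2$ that is at least $\max(1,r_l,\dots,r_J)$. Then $n_{l+1}$ divides $n_l$, and $n_l\le1+2\sum_{j\ge l}r_j$.

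Give the root $n_J$ children. For $1\le l<J$, give each vertex of height $m_l$ exactly $n_l/n_{l+1}$ children. Give every other vertex of positive height one child. The tree has $n_l$ vertices at each height in $[m_{l-1},m_l)$. Continuing each strand through an arbitrary child shows that its order is at most $J$. With equal weights,
$$\mathcal E=\sum_l\frac{u_l^2}{m_ln_l}\le\sum_l\frac{u_l\epsilon^2}{U}=\epsilon^2,$$
and
$$|\mathcal T|=\sum_l(m_l-m_{l-1})n_l\le d+2\sum_jm_jr_j=d+2L_k\epsilon^{-2}.$$

**Lower bounds.** Every simulation tree has size at least $d$. Apply Lemma 3.1 to a weighted tree attaining $\tau_k(\epsilon)$, and let $I$ be the integral in (3.1). Then $I\le\tau_k(\epsilon)\epsilon^2$.

Every checkpoint sequence has a term $u_l\ge\sqrt{B_k}$. Hence $p(z)\ge1$ for $z<\sqrt{B_k}$, and $I\ge B_k$.

Every checkpoint sequence also satisfies $\sum_l\min(u_l,U)\ge U$. Hence $\int_0^Up(z)\,dz\ge U$. Since $p\le k$, the Cauchy–Schwarz inequality gives
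$$\frac{U^2}4\le\Big(\int_{U/(2k)}^Up(z)\,dz\Big)^2\le I\int_{U/(2k)}^U\frac{dz}{2z}=\frac{I\ln(2k)}2.\qquad∎$$

## Appendix B. Proof of Theorem 4.1

We first record an elementary fact.

**Lemma B.1.** *Let $\alpha\ge1$ and $B\ge1$. Suppose that $x_0=0$, that $0\le x_l\le Be^{\alpha x_{l-1}}$ for $1\le l\le k$, and that $x_k\ge1$. Then $\log^{(k-1)}x_k\le4\alpha B$.*

*Proof.* Set $y_l=2\alpha(x_l+B)$. Since $2t\le e^t$, we have $y_l\le4\alpha Be^{\alpha x_{l-1}}\le e^{y_{l-1}}$. Therefore $\log^{(k-1)}x_k\le\log^{(k-1)}y_k\le y_1\le4\alpha B$. ∎

By Theorem 2.1, it suffices to estimate $\tau_k(\epsilon)$. In the first two cases we show that $B_k=\Omega(W)$ and $L_k=O(W)$, and apply Theorem 3.1.

**Case 1.** Take a sequence attaining $B_k$. If $m_l>m_{l-1}$, then $u_l^2\ge(1-\kappa)m_l\kappa^{m_{l-1}}$. The first such $l$ shows that $B=B_k/(1-\kappa)$ is at least $1$. With $\alpha=\max(1,\ln(1/\kappa))$, we get $m_l\le Be^{\alpha m_{l-1}}$ for all $l$. Lemma B.1 gives $W\le4\alpha B$.

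For the upper bound, let $d_j=\log^{(j)}d$, $J=\min(k,1+\log^*d)$ and $K=\max(1,3/\ln(1/\kappa))$. Set
$$m_{J-j}=\min(d,\lceil Kd_j\rceil),\qquad0\le j<J,$$
and $m_l=d$ for $l>J$. Then $u_1^2\le2Kd_{J-1}=2KW$. For $0\le j\le J-2$,
$$u_{J-j}^2\le2Kd_je^{-3d_{j+1}}\le2Kd_j^{-2}.$$
For $j\le J-3$ we have $d_j=e^{d_{j+1}}\ge2d_{j+1}$, so $\sum_{j\le J-2}1/d_j\le2$. Hence $L_k\le18KW$.

**Case 2.** Take a sequence attaining $B_k$. Its first and last strict increases show that $B_k\ge\max(1-2^{-\beta},d^{1-\beta})$. Thus there is $K$, depending only on $\beta$, such that $x\le KB_kx^\beta$ for $1\le x\le d+1$.

Let $x_l=m_l+1$. If $x_l\le2^{1/\beta}x_{l-1}$, then $x_l\le2^{1/\beta}KB_kx_{l-1}^\beta$. Otherwise $\nu_{m_l}\le\nu_{m_{l-1}}/2$, so $B_k\ge x_lx_{l-1}^{-\beta}/4$. In both cases $x_l\le K'B_kx_{l-1}^\beta$, with $K'=\max(4,2^{1/\beta}K)$. Since $x_0=1$,
$$d\le(K'B_k)^{1+\beta+\dots+\beta^{k-1}},$$
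that is, $B_k\ge W/K'$.

For the upper bound, let $\gamma_l=K''4^{-l}$ if $\beta>1$, and $\gamma_l=K''4^{l-k}$ if $\beta<1$. The series $\sum_jj\min(\beta,1/\beta)^j$ converges. We can therefore choose $K''\ge1$, depending only on $\beta$, so that $\sum_{l=1}^k\beta^{k-l}\ln\gamma_l\ge0$ for every $k$.

Now define $x_0=1$ and $x_l=W\gamma_lx_{l-1}^\beta$. Then $x_k\ge d$. For $l\ge1$, set
$$m_l=\min\Big(d,\max_{1\le j\le l}\lfloor x_j\rfloor\Big).$$
If $m_l>m_{l-1}$, then $m_l\le x_l$ and $m_{l-1}+1\ge x_{l-1}$. Hence $u_l^2\le W\gamma_l$ for all $l$, and $L_k\le4K''W$.

**Case 3.** Every checkpoint sequence satisfies $(m_l+1)/(m_{l-1}+1)\le1+2u_l^2$, so $\sum_l\ln(1+2u_l^2)\ge\ln d$. With $p$ and $I$ as in Appendix A, taking expectations gives
$$\ln d\le\int_0^\infty p(z)\frac{4z}{1+2z^2}\,dz.$$
Fix $y\ge1$ and split the integral at the point where $1+2z^2=y$. Use $p\le k$ on the first part and the Cauchy–Schwarz inequality on the second. This yields
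$$\ln d\le k\ln y+\sqrt{2I/y}.$$
Take $y=d^{1/k}/e$ if $k\le\ln d$, and $y=1$ otherwise. In both cases $I\ge W/(2e)$. Hence $\tau_k(\epsilon)\ge\max(d,W\epsilon^{-2}/(2e))$.

For the upper bound, let $J=\lfloor j\rfloor$. Set $m_l=\lfloor d^{l/J}\rfloor$ for $1\le l\le J$, and $m_l=d$ for $l>J$. Then $u_l^2\le m_l/(m_{l-1}+1)\le d^{1/J}$ for $l\le J$. Hence $L_k\le J^2d^{1/J}\le eW$. ∎

## Appendix C. Proof of Proposition 5.1

Let $n=\lfloor16T\rfloor\le N$. Since $d/\epsilon\ge60$, we have $N\le(d/\epsilon)^3$, $M\le(d/\epsilon)^7$ and $|V|\le(d/\epsilon)^{18}$. As $S\ge0$ forces $b\ge\ell$,
$$2^b\ge2^\ell\ge128N^2|V|.\tag{C.1}$$
In particular, encodings exist.

Fix a member of the pair. Choose $\operatorname{lab}$ and the permutations uniformly and independently. Stop the algorithm if it attempts more than $n$ queries, and otherwise output the sign of its estimate. We call this the *real run*. By Markov's inequality, applied to the number of queries and to the squared error, it gives the correct sign with probability at least $7/8$.

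### C.1 Few labels can be remembered

Number the queries from $1$, and let *moment $t$* be the end of round $t$. A node $v\in V$ is *held at moment $t$* if some query $q>t$ has input $\operatorname{lab}(v)$, and no query strictly between $t$ and $q$ returns $\operatorname{lab}(v)$.

**Lemma C.1.** *With probability at least $31/32$, no node is held at moment $0$, and at most $k$ nodes are held at every moment.*

*Proof.* Fix the seed and the permutations. Suppose that distinct nodes $v_1,\dots,v_j$ are held at moment $t$. Let $q_a$ be the first query after $t$ with input $\operatorname{lab}(v_a)$. We claim that $\operatorname{lab}$ is determined by the memory at moment $t$, the pairs $(v_a,q_a)$, and the labels of the other nodes.

To see this, replay the algorithm from moment $t$. When query $q_a$ is issued, its input reveals $\operatorname{lab}(v_a)$. An input that is not among the labels known so far is not a label at all, by the choice of the $q_a$'s. We can therefore identify the node represented by each input, and the node or sign to be returned. If the node to be returned is $v_a$, then query $q_a$ has already been issued, because $v_a$ is held. So every answer can be computed, and the replay recovers all the missing labels.

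The number of injections on $V$ is at least $(2^b-|V|)^j$ times the number of injections on a subset with $j$ fewer nodes. By (C.1), the probability that at least $j$ nodes are held at moment $t$ is thus at most
$$2^S\Big(\frac{N|V|}{2^b-|V|}\Big)^j\le2^S\Big(\frac{2^{\ell-b}}{64N}\Big)^j.$$
For $j=k+1$ this is at most $1/(64N)$, and there are at most $N$ positive moments. At moment $0$ the memory is known, so the factor $2^S$ is absent. Taking $j=1$ then gives a probability of at most $1/64$. ∎

Suppose that the input of a query $q$ of time $i\ge1$ was returned by an earlier query of time $i-1$. The latest such query is the *parent* of $q$. A query $q'$ is *live at moment $t$* if $q'\le t$ and $q'$ is the parent of some query $q>t$.

Only queries of time $i-1$ return labels of nodes of time $i$. Hence the queries that are live at moment $t$ return distinct labels, each belonging to a node held at that moment. On the event of Lemma C.1, at most $k$ queries are live at every moment.

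### C.2 Construction of the reader

The *cautious run* uses the same seed and encoding, with one change. If the input of a query of time $i$ has not been returned by an earlier query of time $i-1$, it is treated as $o_i$, or is answered by $1$ when $i=d'$. If no node is held at moment $0$, the real and cautious runs coincide.

The cautious run can be generated lazily. When a node is first returned, draw its label uniformly among the unused strings. When $\pi_v(y)$ is first needed, draw an independent uniform candidate $(u,r)\in\Gamma$, and redraw only if that pair is already a value of $\pi_v$.

There are at most $n$ such first candidates. With probability at least $1-n^2/(2M)\ge31/32$, their $r$-coordinates are distinct. In that case no redraw occurs, and each new pair $(v,y)$ leads to a new node.

On this event the cautious run coincides with the following *ideal run*. It grows a forest from the sources. Each new pair $(v,y)$ creates a new child of $v$, with a uniformly chosen unused label and with a value drawn by an independent transition of the hidden chain.

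The descendants of $o_0$ can be identified with words, and their values with those of the branching copy. The descendants of the other sources do not involve $P_0$, so they have the same law for both members of the pair. Values are needed only to answer queries of time $d'$.

A reader can therefore simulate the ideal run. It generates the labels and the descendants of the other sources by itself, and it reads $Z_\omega$ when that value is first needed. It stops with an arbitrary output, before answering the current query, if the queries issued so far show more than $k$ live queries at some moment.

A query that is live in an initial segment of a run is also live in the whole run. So, outside events of total probability $1/16$, the reader has the same output as the real run. It is correct with probability at least $13/16$.

### C.3 Construction of the cover

For each word read, take the query that reads it. Then take its parent, the parent of that query, and so on back to a query of time $0$. These ancestors exist, because the label of a word is returned only in response to an input representing its immediate prefix.

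Join the ancestors of time $0$ to a root. The ancestors then form a simulation tree of size at most $n$. Mapping each of them to the word whose label it returns gives a cover.

For a non-root vertex $v$, let $\operatorname{last}(v)$ be the leaf, below or equal to $v$, that is read last. The vertices with a given value of $\operatorname{last}$ form a strand, and these strands partition the non-root vertices.

Fix a leaf $\lambda$, and let $t$ be the moment just before it is read. Consider a strand met by the path to $\lambda$. Its top vertex is a query made by moment $t$. Its leaf is read no earlier than $\lambda$, and hence after moment $t$. The lowest vertex of the strand that is a query made by moment $t$ is therefore live at moment $t$.

Distinct strands give distinct live queries. So the path meets at most $k$ strands, and the cover has order at most $k$. ∎

## Appendix D. Proof of the lower bound in Theorem 2.1

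We use the following form of the two-point method. The *affinity* of two laws with densities $f$ and $f'$ is $\rho=\int\sqrt{ff'}$. By the Cauchy–Schwarz inequality, $(\int|f-f'|)^2\le4(1-\rho^2)$. If a test has error probability at most $1/4$ under each law, then $\int|f-f'|\ge1$, and so
$$\rho\le\sqrt3/2.\tag{D.1}$$

Consider an algorithm with mean square error at most $\epsilon^2$, and at most $T$ expected queries, on $\mathcal M(\nu)$. By (2.3), we may assume that $T\le2d\epsilon^{-2}$. Set $n=\lfloor16T\rfloor$ and $R=32Nd$.

**The hidden chains.** Let $G_0,\dots,G_{d-1}$ be independent centered normal variables. The variance of $G_h$ is $a_h/16$ for $h\ge1$, and that of $G_0$ is $(a_0+1)/16$.

Choose odd functions $\chi_h$, whose values are multiples of $1/R$ in $[-R,R]$, such that $|\chi_h(x)|\le|x|$, the law of $\chi_h(G_h)$ is rational, and
$$\mathbb P\big(|\chi_h(G_h)-G_h|>1/R\big)\le1/R.$$
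To obtain $\chi_h$, round toward zero. Then replace the result by $0$ when $|x|>R$, and also on a symmetric set of arbitrarily small probability chosen to make the probabilities rational.

Let $\mu$ be a multiple of $1/R$ in $[8\epsilon,9\epsilon]$, and let $\psi(x)=\max(-1,\min(1,x))$. The hidden chains have $d$ steps. The step to height $h\ge1$ adds $\chi_h(G_h)$ to the current value, and the first step also adds $\pm\mu$. The last step produces a sign with conditional mean $\psi(Z_{d-1}+\chi_0(G_0))$.

For $0<i<d$, let $\mathcal Z_i$ consist of the multiples of $1/R$ of absolute value at most $iR+1$. Since $R\le(d/\epsilon)^4$, we have $|\mathcal Z_i|\le5dR^2\le(d/\epsilon)^{10}$.

For $i\ge1$, $E(Z_d\mid Z_{d-i})$ is a $1$-Lipschitz function of $Z_{d-i}$. Hence $C(i)\le\operatorname{Var}(Z_{d-i})\le\nu_i$. Also $C(0)\le1$. Thus every encoding belongs to $\mathcal M(\nu)$.

The sum $H=\sum_h\chi_h(G_h)$ is symmetric and has variance at most $1/8$. Since $\mu\le1/2$,
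$$E_+(Z_d)=-E_-(Z_d)=\tfrac12E\big(\psi(H+\mu)-\psi(H-\mu)\big)\ge\mu\,\mathbb P(|H|\le1/2)\ge4\epsilon.$$
The pair is separated, and Proposition 5.1 provides a $(k,n)$-reader.

**Removing the rounding.** Realize the branching copy as follows. Attach to each nonempty word $e$ an independent copy $G_e$ of $G_h$, where $h$ is the height of $e$. Attach to each word $\omega$ of length $d$ an independent variable $U_\omega$, uniform on $[-1,1]$. Let $\xi_\omega$ be $\pm\mu$ plus the sum of $G_e$ over the nonempty prefixes $e$ of $\omega$. Define $\tilde\xi_\omega$ in the same way from the rounded variables. Then $Z_\omega$ is the sign of $\psi(\tilde\xi_\omega)-U_\omega$.

Give the reader the signs of $\psi(\xi_\omega)-U_\omega$ instead. Call a word *touched* if it is a nonempty prefix of a word selected by the reader. The cover shows that at most $n$ words are touched. When a word is first touched, its normal variable is independent of the past. So, except with probability $n/R$, all touched words have rounding error at most $1/R$.

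In that case the two signs at $\omega$ differ only if $|U_\omega-\psi(\xi_\omega)|\le d/R$. This has probability at most $d/R$ for each word read. The output therefore changes with probability at most $n(d+1)/R\le1/16$.

Treating the $U_\omega$'s as private randomness, we obtain a procedure that observes Gaussian variables $\xi_\omega$ and has error probability at most $1/4$ under each sign.

**The Gaussian experiment.** For a set $\mathcal A$ of words of length $d$, the vector $(\xi_\omega)_{\omega\in\mathcal A}$ has the positive definite covariance matrix
$$\Sigma_{\mathcal A}(\omega,\omega')=\big(\nu_{h(\omega,\omega')}+\mathbf 1\{\omega=\omega'\}\big)/16,$$
where $h(\omega,\omega')$ is the height of the longest common prefix. Let $\varphi_{\mathcal A}$ be the centered normal density with this covariance. Set $I_{\mathcal A}=\mathbf1^\top\Sigma_{\mathcal A}^{-1}\mathbf1$, with $I_\emptyset=0$.

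Fix the private randomness. Each selection is then a function of the earlier observations. A possible transcript with word set $\mathcal A$ and observations $x$ thus has density $\varphi_{\mathcal A}(x\mp\mu\mathbf1)$. Moreover,
$$\sqrt{\varphi_{\mathcal A}(x-\mu\mathbf1)\,\varphi_{\mathcal A}(x+\mu\mathbf1)}=\varphi_{\mathcal A}(x)\,e^{-\mu^2I_{\mathcal A}/2}.$$
The factor $\varphi_{\mathcal A}(x)$ is the density of the transcript when the mean is zero, so it has total mass $1$.

Average over the private randomness and use (D.1). Some set $\mathcal A$ that the reader can read must satisfy $\mu^2I_{\mathcal A}\ge\ln(4/3)>1/4$. For this set,
$$\min_{w:\ \mathbf1^\top w=1}w^\top\Sigma_{\mathcal A}w=1/I_{\mathcal A}\le4\mu^2.\tag{D.2}$$

The minimizing $w$ is nonnegative. Indeed, the quadratic form equals $\sum_e\operatorname{Var}(G_e)w(e)^2$, summed over the tree of prefixes of $\mathcal A$. By induction from the leaves, the least contribution of the subtree at $e$, given its total weight $x$, is $r_ex^2$ with $r_e>0$. At each internal vertex the minimum is attained by dividing the weight among the children $e'$ in proportion to $1/r_{e'}$.

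Transfer $w$ to the leaves of a cover $\mathcal T$ of $\mathcal A$ of order at most $k$ and size at most $n$. The lowest common ancestor of two leaves maps to a common prefix of their words, so its height is at least $h(\omega,\omega')$. By (2.2) and (D.2),
$$\mathcal E(\mathcal T,w)\le16\,w^\top\Sigma_{\mathcal A}w\le64\mu^2\le(72\epsilon)^2.$$
Hence $16T\ge n\ge\tau_k(72\epsilon)\ge\tau_k(\epsilon)/72^2$, by (2.3). Since $16\cdot72^2<10^5$, the proof is complete. ∎

## Appendix E. Proof of Theorem 4.2

We use the inequality $\log^{(j)}(Kx)\le K\log^{(j)}x$ for $K,x\ge1$, which follows by induction on $j$.

### E.1 The upper bound

For a chain in $\mathcal D(\kappa)$, the expected value of $g(X_d)$ varies by at most $2\kappa^i$ as the state at time $d-i$ varies. Let
$$d'=\min\big(d,\max(3,\lceil\ln(4/\epsilon)/\ln(1/\kappa)\rceil)\big).$$
Starting the chain from $0^b$ at time $d-d'$ changes $\theta$ by at most $\epsilon/2$. The resulting chain has $d'$ steps and satisfies $C(i)\le\kappa^{2i}\le\kappa^i$.

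Apply the upper bound of Theorem 4.1 to this chain, with accuracy $\epsilon/2$. The running sum in the proof of Theorem 2.1 needs fewer than $15\log_2(2d'/\epsilon)\le\ell$ bits, so the memory suffices. The cost is $O(d'+\epsilon^{-2}\log^{(k-1)}d')$, which has the required order.

### E.2 The hidden chains

Let $A=\lceil16/\kappa\rceil$. Let $R=A^j$ be the largest power of $A$ that does not exceed $1/(4\epsilon)$. The assumption on $\epsilon$ gives $j\ge1$. For the rest of the proof, set $d'=\min(d,j)$ and $R_h=A^{j-h}$. With constants depending on $\kappa$,
$$R=\Theta(1/\epsilon),\qquad d'=\Theta(\min(d,\ln(1/\epsilon))).\tag{E.1}$$

For $1\le h<d'$, let $f_h$ be the probability mass function on the integers that is proportional to $(R_h^2-x^2)^4$ for $|x|\le R_h$ and vanishes elsewhere. The terms with $|x|\le R_h/2$ show that the normalizing sum is at least $R_h^9/4$. In particular, $f_h\le4/R_h$.

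For $\mu\in\{-1,0,1\}$, define a hidden chain with $d'$ steps. The first step begins by adding $\mu$ to the value $0$. The step to height $h\ge1$ adds an independent variable with law $f_h$. The step to height $0$ turns the current value $z$ into a sign with mean $z/R$. At height $h$, with $1\le h<d'$, the state space consists of the integers with $|z|\le2R_h$. These sets are compatible with the transitions because $2R_{h+1}+R_h\le2R_h$.

The final mean is $\mu/R$, so $\mu=\pm1$ gives a separated pair.

Since $f_h$ is unimodal, shifting it by one changes it by $\max f_h$ in total variation. Two rows of the transition to height $h\ge1$ are therefore within distance $4R_{h+1}\cdot4/R_h\le\kappa$. Two rows of the last transition are within distance $2/A\le\kappa$. The first transition has only one row.

An encoding preceded by $d-d'$ constant transitions is thus a chain in $\mathcal D(\kappa)$. A query to a constant transition has a known answer, and can be replaced by an arbitrary query whose answer is ignored. So an algorithm for $\mathcal D(\kappa)$ yields an algorithm for the encodings, with the same memory and the same bound $T$ on the expected number of queries.

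We may assume that $T\le2d\epsilon^{-2}$, since otherwise the lower bound holds. Proposition 5.1 then gives a $(k,n)$-reader, with $n\le16T$, whose error probabilities are at most $1/4$.

For $|x|<R_h$, define
$$\delta_h(x)=1-\frac{\sqrt{f_h(x-1)f_h(x+1)}}{f_h(x)}=1-\Big(1-\frac1{(R_h-x)^2}\Big)^2\Big(1-\frac1{(R_h+x)^2}\Big)^2.$$
Then $0\le\delta_h(x)\le\min\big(1,8R_h^2/(R_h^2-x^2)^2\big)$. Consequently,
$$\sum_{|x|<R_h}f_h(x)\delta_h(x)^2\le512/R_h^4.\tag{E.2}$$

### E.3 Moving the shift to a cut

Realize the branching copy with independent increments $\eta_e$, one for each nonempty word $e$ of positive height. Write $f_e$ and $\delta_e$ for the functions at the height of $e$. For a word $\omega$ of length $d'$, let $z_\omega$ be the sum of $\eta_e$ over its nonempty proper prefixes. Then $|z_\omega|\le R/2$.

Fix the reader's private randomness. A possible transcript, with word set $\mathcal A$ and answers $\sigma_\omega$, has probability
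$$p_\mu=\sum_\eta\prod_ef_e(\eta_e)\prod_{\omega\in\mathcal A}\frac{R+\sigma_\omega(\mu+z_\omega)}{2R}.\tag{E.3}$$
Here $e$ ranges over the nonempty proper prefixes of the words in $\mathcal A$.

A *cut* is a set $\mathcal K$ of nonempty prefixes of words in $\mathcal A$ such that each word of $\mathcal A$ has exactly one prefix in $\mathcal K$, possibly itself. Choose a cut for each transcript.

In (E.3), substitute $\eta_e-\mu$ for $\eta_e$ at every $e\in\mathcal K\setminus\mathcal A$. This removes $\mu$ from the factor of each word of $\mathcal A\setminus\mathcal K$. Apply the Cauchy–Schwarz inequality to the resulting sums for $\mu=1$ and $\mu=-1$, and keep only the terms with $\prod_ef_e(\eta_e)>0$. We find that $\sqrt{p_1p_{-1}}$ is at least the sum (E.3) for $\mu=0$, with each term multiplied by
$$\prod_{e\in\mathcal K\setminus\mathcal A}(1-\delta_e(\eta_e))\prod_{\omega\in\mathcal K\cap\mathcal A}\sqrt{1-(R+\sigma_\omega z_\omega)^{-2}}.$$

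Each factor of the second product is at least $1-4/R^2$. Sum over transcripts, average over the private randomness, and use (D.1). Since $1-\sqrt3/2>1/8$, we obtain
$$\frac18\le E_0\Big(\frac{4|\mathcal K\cap\mathcal A|}{R^2}+\sum_{e\in\mathcal K\setminus\mathcal A}\delta_e(\eta_e)\Big),\tag{E.4}$$
where $E_0$ refers to $\mu=0$. The cut may depend on the whole transcript. The choice $\mathcal K=\mathcal A$ gives
$$n\ge R^2/32.\tag{E.5}$$

### E.4 Choosing the cut

Let $h_0=0$, let $h_1$ be a positive integer, and set $h_l=A^{6h_{l-1}}$ for $2\le l\le k$. Suppose that $h_k\le d'$.

Take a cover of $\mathcal A$ of order at most $k$ and size at most $n$, together with its strands. Let $\mathcal K_l$ be the set of words of those vertices of height $h_{l-1}$ that lie on strands with at least $h_l$ vertices. The strands are disjoint, so $|\mathcal K_l|\le n/h_l$.

A root-to-leaf path changes strands at most $k-1$ times. It therefore stays on one strand throughout at least one of the $k$ blocks of heights $h_{l-1},\dots,h_l-1$. That strand has at least $h_l$ vertices. Hence every word of $\mathcal A$ has a prefix in $\bigcup_l\mathcal K_l$. Deleting the words that have a proper prefix in this union leaves a cut.

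At most $n$ words are touched, in the sense of Appendix D. When a word is first touched, its increment is independent of the past. By (E.2), the sum of $\delta_e(\eta_e)^2$ over the touched words of height $h\ge1$ has expectation at most $512n/R_h^4$. For $l\ge2$, the Cauchy–Schwarz inequality now gives
$$E_0\sum_{e\in\mathcal K_l}\delta_e(\eta_e)\le\sqrt{\frac n{h_l}}\cdot\frac{\sqrt{512n}}{R_{h_{l-1}}^2}\le\frac{23n}{R^2}A^{-h_{l-1}}.$$
This bound is valid even though $\mathcal K_l$ depends on the observations.

The words of height $0$ in the cut belong to $\mathcal K_1$. Also, $\sum_{l\ge2}A^{-h_{l-1}}\le2A^{-h_1}\le1/h_1$. Thus (E.4) yields $1/8\le27n/(R^2h_1)$, that is,
$$n\ge R^2h_1/216.\tag{E.6}$$

Let $h^*$ be the least positive value of $h_1$ for which $h_k>d'$. Use (E.5) if $h^*=1$, and (E.6) with $h_1=h^*-1$ otherwise. In both cases $n\ge R^2h^*/432$.

Finally, apply Lemma B.1 to the sequence with $h_1=h^*$, taking $B=h^*$ and $\alpha=6\ln A$. This gives $\log^{(k-1)}d'\le24h^*\ln A$. Hence $T=\Omega(R^2\log^{(k-1)}d')$, and (E.1) completes the proof. ∎
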